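# All Colors Shortest Path problem on trees: an elementary proof that constant factor approximation is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract** In a rooted tree with positive edge weights and colored nodes, the *All Colors Shortest Path problem on trees* (*ACSP-t*) asks for a shortest walk from the root that meets every color. Akçay, Akcan, and Evrendilek proved that *ACSP-t* is NP-hard and that, unless P = NP, it has no polynomial time constant factor approximation. Their proof of the second statement quotes an inapproximability theorem that goes back to set cover, and through it to the PCP theorem. We prove both statements, even for unit weights, by short reductions from classical NP-complete problems. Neither the PCP theorem nor any earlier inapproximability result is used. The tools are polynomial interpolation, Markov's inequality, and a product of set systems.

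**Keywords** NP-hardness · Inapproximability · Hitting set · Polynomial interpolation · Erasure decoding

## 1 Introduction

This paper revisits the complexity of *ACSP-t*, the restriction to trees of the All Colors Shortest Path problem of Bilge et al. (2015). The main theorem of Akçay et al. (2018), stated there as Theorems 1 and 3, is that *ACSP-t* is NP-hard and cannot be approximated in polynomial time within any constant factor unless P = NP.

Their inapproximability proof shows that *ACSP-t* and the class Steiner tree problem on trees have optima within a factor of two, and then quotes the same theorem for the latter problem. The gap between yes and no instances is thus created entirely inside the quoted result. A complete proof along this route includes the PCP theorem, a proof system with several provers and small error, and a reduction from that system to set cover.

We create the gap directly, using the following observation. A small hitting set can be made to describe a labeling by bits that violates *no* constraint and leaves a few positions blank. It therefore suffices to decode from erasures, and one violated constraint suffices to reject. The PCP theorem must instead make a constant *fraction* of constant size constraints fail, and the work needed for that can be skipped.

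The proof has four steps:

1. A unit weight tree represents a hitting set instance up to a factor of two (Lemma 1). This already gives NP-hardness.
2. The 3-colorability of a graph is expressed by checks of polylogarithmic size, any 5% of which may be ignored (Lemma 2).
3. A parity encoding turns these checks into a hitting set instance with sets of bounded size and a small constant gap (Lemma 3).
4. A product raises this gap to any constant (Lemma 4).

Sect. 2 compares the proof with earlier ones and credits its ingredients. Sect. 3 contains the definitions and all the proofs, and Sect. 4 concludes.

## 2 Related work

Akçay et al. (2018) prove NP-hardness by a reduction from hitting set that uses edges of weight zero, and obtain inapproximability separately from Ihler et al. (1999). The link to set cover is due to Ihler (1992), who shows that the class Steiner tree problem on unit weight trees is as hard to approximate as set cover. Our Lemma 1 is a variant of these reductions that serves both purposes at once.

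Bellare et al. (1993), building on Lund and Yannakakis (1994), show that approximating set cover within any constant is NP-hard. The usual proof today combines the PCP theorem (Arora and Safra 1998; Arora et al. 1998), parallel repetition (Raz 1998), and a set system gadget. Such methods also give logarithmic factors (Dinur and Steurer 2014), which we do not attempt. The simplest algebraic proof of the PCP theorem known to us is that of Amireddy et al. (2026). It develops local tests and self-correctors for two inner codes, and quotes the analysis of the line–point low-degree test. Our proof needs none of these, and needs neither parallel repetition nor the gadget.

Gap reductions that avoid the PCP theorem are known for parameterized set cover, under assumptions stronger than P ≠ NP (Lin 2019), and for the nearest codeword problem (Bhattiprolu et al. 2025). We know of no earlier one proving that hitting set is NP-hard to approximate within every constant.

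Most of our ingredients are known. Lemma 2 is a weak probabilistically checkable proof of a familiar kind, with polylogarithmically many queries, and we prove it in full. It uses the low-degree extension of Babai et al. (1991), the vanishing certificate of Alon (1999) and Ben-Sasson and Sudan (2008), and the row and column argument of Rubinfeld and Sudan (1996). Its treatment of 3-coloring is close to that of Amireddy et al. (2025).

In Lemma 3, storing polylogarithmically many symbols as the coefficients of a constant degree polynomial is an idea also used by Amireddy et al. (2026). Recovering a coefficient from a subcube is the decoding rule of Reed (1954). Forbidding inconsistent partial assignments follows Feige et al. (1996) and, for hypergraphs, Goldreich (2001). The product in Lemma 4 is the classical composition of monotone Boolean functions; see Alekhnovich et al. (2001) for self-improvement of this kind for monotone circuits. Our contribution is to note that erasure decoding alone takes the weak proof system to a gap with sets of bounded size, which is what the product needs.

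## 3 Definition and hardness of *ACSP-t*

In this section, we define the problem, show that it is NP-hard, and then derive its inapproximability. The only hardness results we assume are the NP-completeness of hitting set and of graph 3-colorability (Garey and Johnson 1979).

**Definition 1** An instance of *ACSP-t* is a tree $T$ with a root $r$, a positive weight on each edge, and a color on each node. A feasible solution is a walk, that is, a possibly non-simple path, that starts at $r$ and visits a node of each color. The least length of such a walk is denoted by $OPT(T)$.

**Definition 2** A hitting set instance is a pair $\mathcal H=(X,\mathcal S)$, where $\mathcal S$ is a nonempty family of nonempty subsets of a finite set $X$. A *hitting set* is a subset of $X$ that meets every member of $\mathcal S$, and $\tau(\mathcal H)$ is the least size of one. The *rank* of $\mathcal H$ is the largest size of a member of $\mathcal S$.

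### 3.1 Reduction from hitting set

Given $\mathcal H$, let $W=2|\mathcal S|$ and build a unit weight tree $T_{\mathcal H}$ as follows. For each $x\in X$, join the root to a new node $x$ by its own branch of $W$ edges. For each $S\in\mathcal S$ containing $x$, attach to $x$ a leaf of color $S$. All remaining nodes share one further color.

**Lemma 1** *With $\tau=\tau(\mathcal H)$, we have $(2\tau-1)W\le OPT(T_{\mathcal H})\le 2\tau W$.*

*Proof* The nodes $x\in X$ visited by a feasible walk form a hitting set, so there are at least $\tau$ of them. The walk traverses each of their branches, and all but at most one of them twice. This gives the lower bound.

For the upper bound, visit the nodes of a minimum hitting set in turn, make one detour of length 2 for each $S\in\mathcal S$, and do not return from the last branch. The length is $(2\tau-1)W+2|\mathcal S|=2\tau W$. □

**Theorem 1** *ACSP-t is NP-hard, even with unit weights.*

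*Proof* By Lemma 1, for an integer $k$ we have $\tau(\mathcal H)\le k$ if and only if $OPT(T_{\mathcal H})\le 2kW$. □

### 3.2 Checking a 3-coloring along lines

Let $G$ be a graph with $n\ge4$ vertices. Put $h=\lceil\log_2 n\rceil$ and $d=4h^2$. Let $m$ be the least integer with $h^m\ge n$, and let $q$ be the least power of 3 exceeding $5d$. Then

$$m\le h,\qquad h^m\le hn,\qquad 81\le q\le 60h^2\le h^8 .$$

Let $F$ be the field with $q$ elements. Fix $\Omega\subseteq F$ of size $h$, and put $Z(t)=\prod_{\omega\in\Omega}(t-\omega)$. After adding isolated vertices, we identify the vertex set of $G$ with $\Omega^m$. By interpolation, there is a polynomial $A(x,y)$, of degree less than $h$ in each of its $2m$ variables, that on $\Omega^m\times\Omega^m$ equals 1 at adjacent pairs and 0 elsewhere.

A *table* consists of arbitrary functions $f:F^m\to F$ and $Q_1,\dots,Q_{2m}:F^{2m}\to F$. For $z=(x,y)\in F^m\times F^m$, write

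$$P(z)=\bigl(f(x),f(y),Q_1(z),\dots,Q_{2m}(z)\bigr),$$

$$\Psi(z;\alpha,\beta,\gamma_1,\dots,\gamma_{2m})=A(z)\bigl((\alpha-\beta)^2-1\bigr)-\sum_{i=1}^{2m}Z(z_i)\gamma_i .$$

A *line* is any pair $(z,a)\in F^{2m}\times F^{2m}$, with $a=0$ allowed. There are $N=q^{4m}\le(hn)^{32}$ lines. The line *passes* if both of the following hold, and *fails* otherwise:

- Each coordinate of $t\mapsto P(z+ta)$ is given by a polynomial of degree at most $d$.
- $\Psi(z+ta;P(z+ta))=0$ for all $t\in F$.

**Lemma 2** *(a) If $G$ is 3-colorable, then for some table every line passes. (b) If for some table at most $N/20$ lines fail, then $G$ is 3-colorable.*

*Proof* (Part a): Take the colors to be the elements of $\mathbb F_3\subseteq F$, so that distinct colors differ by $\pm1$. Interpolate the coloring by a polynomial $f$ of degree less than $h$ in each variable. Then

$$R(x,y)=A(x,y)\bigl((f(x)-f(y))^2-1\bigr)$$

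has total degree at most $4mh\le d$ and vanishes on $\Omega^{2m}$. Dividing by $Z(z_1),\dots,Z(z_{2m})$ in turn gives $R=\sum_iZ(z_i)Q_i+R_0$, where $\deg Q_i\le d$ and $R_0$ has degree less than $h$ in each variable. Since $R_0$ also vanishes on $\Omega^{2m}$, it is zero. Every line passes for this table.

(Part b): Let $\varphi$ be either $P$ or $f$. Say that a direction $a$ *reads* the value $\eta$ of $\varphi$ at a point $z$ if there is a polynomial $g$ of degree at most $d$, vector valued when $\varphi=P$, with

$$g(0)=\eta,\qquad g(t)=\varphi(z+ta)\ \text{ for at least } 2q/3 \text{ values of } t.$$

Two polynomials with the second property agree at $q/3>d$ points or more, so a direction reads at most one value. Let $\varphi^*(z)$ be the value read at $z$ by more than half of the directions, if there is one. We claim that

$$P^*(z)\text{ exists and }\Psi(z;P^*(z))=0\quad\text{for every }z\in F^{2m}. \tag{3.1}$$

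Fix $z$, and choose $a,b\in F^{2m}$ uniformly and independently. For $i,j\in F$, call the line $(z+ia,b)$ *row* $i$ and the line $(z+jb,a)$ *column* $j$. Each row with $i\ne0$ is a uniformly random line, so the expected fraction of failing rows is at most $1/20+1/q<1/16$. The same holds for columns.

Let $I$ and $J$ index the passing rows and columns, and call $(a,b)$ *good* if $|I|,|J|\ge2q/3$. By Markov's inequality, $(a,b)$ is good with probability at least $1-2\cdot 3/16>1/2$.

Consider a good pair. Lagrange interpolation gives coefficients $\mu_i,\nu_j$ such that $p(0)=\sum_{i\in I}\mu_ip(i)=\sum_{j\in J}\nu_jp(j)$ for all polynomials $p$ of degree at most $d$. Put

$$g(t)=\sum_{j\in J}\nu_jP(z+ta+jb),\qquad \tilde g(t)=\sum_{i\in I}\mu_iP(z+ia+tb).$$

Since the columns in $J$ pass, $g$ has degree at most $d$. Since the rows in $I$ pass, $g(i)=P(z+ia)$ for $i\in I$. Symmetrically, $\tilde g$ has degree at most $d$ and $\tilde g(j)=P(z+jb)$ for $j\in J$. Hence

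$$g(0)=\sum_{j\in J}\nu_j\tilde g(j)=\tilde g(0),$$

so $a$ and $b$ read the same value at $z$. Moreover, $\Psi(z+ta;g(t))$ is a polynomial in $t$ of degree at most $3d<2q/3$. It vanishes at each $i\in I$, because $z+ia$ lies on row $i$. It is therefore zero, and $\Psi(z;g(0))=0$.

By averaging, some $b$ forms a good pair with more than half of the directions $a$. All of these read the value that $b$ reads, which proves (3.1).

Now let $z=(x,y)$. If $a=(a',a'')$ reads $P^*(z)$, then $a'$ reads its first coordinate as a value of $f$ at $x$, and $a''$ reads its second coordinate as a value of $f$ at $y$. More than half of all $a'$, and of all $a''$, arise in this way. Thus $f^*(x)$ and $f^*(y)$ exist and are the first two coordinates of $P^*(z)$.

If $xy$ is an edge of $G$, then $A(z)=1$ and every $Z(z_i)=0$, so (3.1) gives $f^*(x)-f^*(y)=\pm1$. Take an $\mathbb F_3$-linear map $\pi:F\to\mathbb F_3$ with $\pi(1)=1$. Then $\pi\circ f^*$ is a proper 3-coloring of $G$. □

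### 3.3 A constant gap for hitting set

We first write the checks as clauses. Represent each table entry by $\lceil\log_2q\rceil$ Boolean variables, using a fixed map from bit strings onto $F$. Whether a line $\ell$ passes depends on at most $(2m+2)q$ entries. Once the values of $A$ and of the $Z(z_i)$ along $\ell$ are precomputed, interpolation and field arithmetic decide this by a Boolean circuit with fan-in two and size $q^{O(1)}$.

Give each gate its own new variable. Let $\Phi_\ell$ consist of the usual clauses, of at most three literals, stating that each gate is computed correctly and the output is true. Add the clause $v\vee\neg v$ for each variable $v$ of $\Phi_\ell$. The formulas can be built in time polynomial in $n$, and each has at most $h^c$ variables for an absolute integer constant $c\ge1$.

We now construct a hitting set instance $\mathcal H_G$. Let $s=ch$. For each line $\ell$, create a *block* of $2^s$ *cells* $(\ell,u)$, where $u\in\{0,1\}^s$. The total number of cells is $K=N2^s\le N(2n)^c$.

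Since $\binom sc\ge h^c$, we can assign distinct $c$-element sets $D_{\ell,v}\subseteq\{1,\dots,s\}$ to the variables $v$ of $\Phi_\ell$. A *$v$-cube* in block $\ell$ is a set of $2^c$ cells obtained by fixing the coordinates of $u$ outside $D_{\ell,v}$. For each such $v$, the $v$-cubes partition the block into $2^{s-c}$ parts.

The base set $X$ consists of the $2K$ pairs $(p,0)$ and $(p,1)$, where $p$ is a cell. We view them as the two possible labels of $p$. Let $\lambda$ be a literal of a variable $v$. A *refutation* of $\lambda$ is a set $\{(p,\theta(p)):p\in B\}$, where $B$ is a $v$-cube in any block, $\theta:B\to\{0,1\}$, and $\sum_{p\in B}\theta(p) \bmod 2$ is the value of $v$ that makes $\lambda$ false. The family $\mathcal S$ consists of:

1. the set $\{(p,0),(p,1)\}$ for each cell $p$;
2. for each clause of each $\Phi_\ell$, every union formed by choosing one refutation of each of its literals.

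The rank is at most the constant $3\cdot2^c$, so $\mathcal H_G=(X,\mathcal S)$ can be listed in polynomial time. Let $\delta=2^{-c}/20$.

**Lemma 3** *(a) If $G$ is 3-colorable, then $\tau(\mathcal H_G)\le K$. (b) If $\tau(\mathcal H_G)\le(1+\delta)K$, then $G$ is 3-colorable.*

*Proof* A set is a hitting set exactly when its complement in $X$ contains no member of $\mathcal S$.

(Part a): By Lemma 2(a), some assignment $\sigma$ satisfies all the $\Phi_\ell$. Label the cells by

$$\theta(\ell,u)=\sum_{v\text{ in }\Phi_\ell}\sigma(v)\prod_{i\in D_{\ell,v}}u_i \pmod 2 .$$

The labels on a $v$-cube sum to $\sigma(v)$ modulo 2. Indeed, the monomial of $v$ equals 1 at exactly one cell of the cube, while every other monomial omits a coordinate of $D_{\ell,v}$ and so has an even sum.

Hence $U=\{(p,\theta(p)):p\text{ a cell}\}$ contains refutations only of literals that are false under $\sigma$. It thus contains no member of $\mathcal S$, and $X\setminus U$ is a hitting set of size $K$.

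(Part b): Let $U$ be the complement of a hitting set of size at most $(1+\delta)K$. It gives each cell at most one label, and $|U|\ge(1-\delta)K$, so at most $\delta K$ cells are blank. Call a block *damaged* if it has at least $2^{s-c}$ blank cells. At most $\delta K/2^{s-c}=N/20$ blocks are damaged.

Call a literal *refuted* if $U$ contains a refutation of it. No clause has all its literals refuted. In particular, $v$ and $\neg v$ are never both refuted, so there is an assignment $\sigma$ that makes every refuted literal false.

Suppose that block $\ell$ is not damaged. For each variable $v$ of $\Phi_\ell$, one of the $2^{s-c}$ disjoint $v$-cubes in the block has no blank cell, so $v$ or $\neg v$ is refuted. Each clause of $\Phi_\ell$ has a literal that is not refuted. The negation of that literal is then refuted, so $\sigma$ satisfies the clause.

Thus $\sigma$ satisfies $\Phi_\ell$, and $\ell$ passes for the table described by $\sigma$. At most $N/20$ lines fail, and Lemma 2(b) applies. □

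### 3.4 Inapproximability

For instances $\mathcal H=(X,\mathcal S)$ and $\mathcal H'=(X',\mathcal S')$, let $\mathcal H\circ\mathcal H'$ have base set $X\times X'$. For each $S\in\mathcal S$ and each choice of members $S'_x\in\mathcal S'$, one for every $x\in S$, it contains the set $\bigcup_{x\in S}\{x\}\times S'_x$. If $\mathcal H$ has rank $\kappa$, there are at most $|\mathcal S|\,|\mathcal S'|^{\kappa}$ such choices in all.

**Lemma 4** *$\tau(\mathcal H\circ\mathcal H')=\tau(\mathcal H)\,\tau(\mathcal H')$.*

*Proof* Given $Y\subseteq X\times X'$, call $x\in X$ *full* if $\{x':(x,x')\in Y\}$ is a hitting set of $\mathcal H'$. If $S$ contains a full element, then $Y$ meets every set built from $S$. Otherwise we can choose each $S'_x$ so that $Y$ misses $\{x\}\times S'_x$, and $Y$ misses their union.

So $Y$ is a hitting set if and only if the full elements form a hitting set of $\mathcal H$. This forces $|Y|\ge\tau(\mathcal H)\tau(\mathcal H')$, and the Cartesian product of two minimum hitting sets attains the bound. □

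**Theorem 2** *For every constant $\rho\ge1$, approximating ACSP-t within the factor $\rho$ is NP-hard, even with unit weights. Hence no polynomial time algorithm achieves a constant factor unless P = NP.*

*Proof* Fix an integer $e$ with $(1+\delta)^e\ge2\rho$. Given $G$, let $\mathcal H_1=\mathcal H_G$ and $\mathcal H_{i+1}=\mathcal H_G\circ\mathcal H_i$. Let $T=T_{\mathcal H_e}$, with branch length $W$. Since $e$ and the rank of $\mathcal H_G$ are bounded by constants, $T$ can be built in polynomial time. Lemmas 1 and 4 give

$$W\,\tau(\mathcal H_G)^e\le OPT(T)\le 2W\,\tau(\mathcal H_G)^e .$$

If $G$ is 3-colorable, then $OPT(T)\le2WK^e$ by Lemma 3(a). Otherwise Lemma 3(b) gives

$$OPT(T)>W(1+\delta)^eK^e\ge2\rho WK^e .$$

A $\rho$-approximation algorithm therefore returns a walk of length at most $2\rho WK^e$ if and only if $G$ is 3-colorable. □

## 4 Conclusion

We have reproved that *ACSP-t* is NP-hard and, unless P = NP, has no polynomial time constant factor approximation, even on unit weight trees. The gap is built directly from 3-colorability. Lemmas 2–4 do not involve trees, so they also show that hitting set, and equivalently set cover, is NP-hard to approximate within any constant. The argument neither uses nor proves the PCP theorem. The product stays polynomial in size only for a constant number of rounds, and we leave open whether an equally short argument gives a logarithmic factor.
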